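# A Short Regret Analysis of EXP3++ with Importance-Weighted Gap Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the stochastic regret bound stated by Clusiau, Masoudian, and Seldin (2024) for EXP3++ with importance-weighted gap estimates. The proof rests on one elementary exponential-moment bound and one induction. With the implicit exploration parameter exactly as printed in that work, the gap estimates are stuck at zero and the bound is false. We correct this one parameter, keeping its value in the case that the original calculation treats, and leave the rest of the algorithm unchanged. We obtain the stated bound with a smaller additive term. The same proof covers the stochastically constrained adversarial regime.

## 1. Introduction

A best-of-both-worlds bandit algorithm must have small regret against both stochastic and adversarial losses without being told which it faces (Bubeck & Slivkins, 2012). One line of work tests for stochasticity and switches algorithms when a test fails (Bubeck & Slivkins, 2012; Auer & Chiang, 2016). Another runs an adversarial algorithm throughout. The second line includes Tsallis-INF (Zimmert & Seldin, 2021), which attains the optimal rates, and EXP3++ (Seldin & Slivkins, 2014), which loses logarithmic factors but maintains explicit gap estimates.

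Seldin & Lugosi (2017) proved a stochastic regret bound of order $\sum_{a:\Delta(a)>0}\ln^2 t/\Delta(a)$ for EXP3++ with unweighted gap estimates. Clusiau et al. (2024, Theorem 4.1) state the same bound for an estimator that combines importance weighting with implicit exploration (Kocák et al., 2014; Neu, 2015). Theirs is the only argument for this theorem that we know of. It uses Neu's concentration lemma, three applications of Bernstein's inequality, and a long estimate of a remainder term. It then refers to a further martingale analysis by Seldin & Lugosi to control the exponential weights.

The main difficulty is a circular dependence: the accuracy of the gap estimates depends on all past exploration rates, which are computed from past gap estimates. Two observations shorten the proof.

1. **One induction resolves the circularity.** A lower bound on the exploration rates up to round $s$ makes the loss estimates accurate. Accurate loss estimates extend the lower bound to round $s+1$.
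2. **The exponential weights need no separate analysis.** The gap estimate never exceeds the empirical importance-weighted gap. A lower bound on it therefore controls both the exploration rate and the exponential weight of an arm.

Several ingredients are borrowed. Tracking a lower bound on all past exploration rates, with early rounds treated deterministically, comes from Seldin & Lugosi (2017). Their confidence bounds hold for any exploration rates, so they need no induction. Bounding an exponential weight by an empirical gap goes back to Seldin & Slivkins (2014). Our exponential-moment calculation is the standard one behind Freedman's inequality (Freedman, 1975; Beygelzimer et al., 2011). Charging the initial rounds to an adversarial bound is also not new; see Rouyer et al. (2022). The adversarial bound of Seldin & Slivkins is the only result we import, and it serves only to reduce the additive term.

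Section 2 fixes the setting, Section 3 describes the estimator and the correction, Section 4 states the regret bound, and Section 5 discusses its scope. The proofs are in the appendices.

## 2. Problem Setting

There are $K\ge2$ arms. In round $t$ the learner draws an arm $A_t$ and observes the entry $\ell_t(A_t)$ of a loss vector $\ell_t\in[0,1]^K$.

In the *adversarial* regime the loss vectors are arbitrary and fixed in advance. In the *stochastically constrained adversarial* regime they are independent across rounds and of the learner's randomization. Their means satisfy $\mu_t(a)=\mu_t(a^*)+\Delta(a)$ for a fixed arm $a^*$ and fixed gaps $\Delta(a)\in[0,1]$. The *stochastic* regime is the special case of constant means. Several arms may be optimal. We assume that some gap is positive and write $\Delta_{\min}$ for the smallest positive gap.

The regret is $R(t)=\mathbb E\sum_{s\le t}\ell_s(A_s)-\min_a\mathbb E\sum_{s\le t}\ell_s(a)$. In the two regimes with gaps,

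$$R(t)=\sum_{a:\Delta(a)>0}\Delta(a)\sum_{s=1}^t\mathbb P(A_s=a).\tag{1}$$

We put $M_t(a)=\sum_{s\le t}\mu_s(a)$, so that $M_t(a)=M_t(a^*)+t\Delta(a)$. We write $\mathbb E_t$ for expectation given the history before round $t$, and call a quantity of round $t$ *predictable* if this history determines it.

## 3. Robust Gap Estimation

Let

$$\bar\epsilon_t=\min\left\{\frac1{2K},\ \frac12\sqrt{\frac{\ln K}{tK}}\right\}.$$

**Algorithm 1** (Clusiau et al., 2024). Start with $\hat\Delta_1(a)=0$. In each round $t=1,2,\dots$, do the following for all arms $a$.

1. Set $\epsilon_t(a)=\min\{\bar\epsilon_t,\xi_t(a)\}$, where $\xi_t(a)=\infty$ if $\hat\Delta_t(a)=0$.
2. Take any predictable distribution $p_t$ and draw $A_t$ from $\tilde p_t(a)=\epsilon_t(a)+\big(1-\sum_b\epsilon_t(b)\big)p_t(a)$.
3. Form the loss estimates
$$\ell^{IW}_t(a)=\frac{\ell_t(a)\mathbb 1(A_t=a)}{\tilde p_t(a)},\qquad \ell^{IX}_t(a)=\frac{\ell_t(a)\mathbb 1(A_t=a)}{\tilde p_t(a)+\gamma_t(a)}.$$
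4. Let $L^{IW}_t(a)$, $L^{IX}_t(a)$, and $\nu_t(a)$ be the sums over $s\le t$ of $\ell^{IW}_s(a)$, $\ell^{IX}_s(a)$, and $1/\epsilon_s(a)$.
5. With $h_t=\ln(4(t+1))$ and $[y]_+=\max\{y,0\}$, set
$$\hat\Delta_{t+1}(a)=\frac1t\left[L_t^{IX}(a)-\frac{h_t}{\gamma_t(a)}-\min_b\left(L_t^{IW}(b)+\sqrt{2\nu_t(b)h_t}+\frac{h_t}3\right)\right]_+.\tag{2}$$

**A necessary correction.** Theorem 4.1 of Clusiau et al. does not specify $\gamma_t(a)$, but their Proposition 3.1 sets it to $\epsilon_t(a)\hat\Delta_t(a)/\sqrt{1200}$. Taken literally, this makes all gap estimates zero and the regret $\Omega(\sqrt t)$, as shown in Appendix D. Everywhere outside that appendix we use

$$\gamma_t(a)=\max\left\{\sqrt{\frac{\epsilon_t(a)\ln t}{t}},\ \frac1t\right\}.\tag{3}$$

This equals the printed value whenever $\epsilon_t(a)=1200\ln t/(t\hat\Delta_t(a)^2)$ and $0<\hat\Delta_t(a)\le1$. That is the case treated by the calculation in their Appendix B.2.4.

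For a suboptimal arm $a$, let $t_{\min}(a)\ge2$ be the least integer such that

$$\bar\epsilon_t\ge\frac{10^5\ln t}{t\Delta(a)^2}\qquad\text{for all }t\ge t_{\min}(a).\tag{4}$$

**Proposition 3.1.** *Run Algorithm 1 with (3) and any predictable $\xi_t(a)\ge1200\ln t/(t\hat\Delta_t(a)^2)$. In the stochastic and stochastically constrained adversarial regimes, every suboptimal arm $a$ and every $t\ge t_{\min}(a)$ satisfy*

$$\mathbb P\left(\big|\hat\Delta_{t+1}(a)-\Delta(a)\big|\ge\frac{\Delta(a)}2\right)\le\frac1{2(t+1)}.$$

Appendix B contains the proof.

## 4. EXP3++ with Robust Gap Estimation

EXP3++ is obtained by choosing, in step 2 of Algorithm 1,

$$p_t(a)=\frac{e^{-\eta_tL^{IW}_{t-1}(a)}}{\sum_be^{-\eta_tL^{IW}_{t-1}(b)}},\qquad\eta_t=\frac12\sqrt{\frac{\ln K}{tK}}.$$

**Theorem 4.1.** *Let $\xi_t(a)=1200\ln t/(t\hat\Delta_t(a)^2)$ and let $\gamma_t(a)$ be given by (3). In the stochastic regime, and more generally in the stochastically constrained adversarial regime, EXP3++ satisfies, for all $t$,*

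$$R(t)=O\left(\sum_{a:\Delta(a)>0}\frac{\ln^2t}{\Delta(a)}\right)+O\left(\frac{K\ln(K/\Delta_{\min})}{\Delta_{\min}^2}\right),$$

*with absolute implied constants. In particular, the second term is $\tilde O\big(\sum_{a:\Delta(a)>0}K/\Delta(a)^3\big)$, where $\tilde O$ hides only a factor $\ln K$.*

The last sentence gives the bound stated by Clusiau et al. The proof is in Appendix C.

The parameter $\gamma_t(a)$ affects play only through $\xi_t(a)$, so the following adversarial guarantee still applies.

**Theorem 4.2** (Seldin & Slivkins, 2014, Theorem 1)**.** *With $\eta_t$ as above and any $\xi_t(a)\ge0$, EXP3++ has $R(t)\le4\sqrt{Kt\ln K}$ for every $t$ and every loss sequence fixed in advance.*

By conditioning on the losses, the same bound holds in the other two regimes.

## 5. Discussion

The proof uses the means only through the identity $M_t(a)=M_t(a^*)+t\Delta(a)$. This is why it covers the stochastically constrained adversarial regime, for which Clusiau et al. announce a guarantee but state no theorem.

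Our Proposition 3.1 replaces their auxiliary proposition and does not imply it. Theirs has a smaller constant in $t_{\min}(a)$ and also asserts that $\hat\Delta_t(a)<\Delta(a)$ with high probability. The regret theorem needs neither feature, and we claim neither.

## A. A Concentration Inequality

**Lemma A.1.** *Fix an arm $b$, an integer $s\ge4$, and numbers $w,x>0$. Put $q=s\ln s/w^2$ and $\lambda=\ln s/w$.*

*(i) If $j\le s$ and $\epsilon_j(b)\ge q$, then $\gamma_j(b)\ge\lambda$.*

*(ii) Outside an event of probability at most $3e^{-x}$, the condition $\min_{j\le s}\epsilon_j(b)\ge q$ implies*

$$|L_s^{IX}(b)-M_s(b)|\le\Big(3+\frac x{\ln s}\Big)w$$

*and, provided $w\le s$,*

$$L_s^{IW}(b)-M_s(b)\le\Big(1+\frac x{\ln s}\Big)w.$$

*Proof.* We omit the argument $b$. Note that $\lambda^2=q\ln s/s$.

(i) For $2\le j\le s$ we have $\gamma_j^2\ge q\ln j/j\ge q\ln s/s$. For $j=1$ we have $\gamma_1^2=1\ge q\ge\lambda^2$.

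(ii) The indicator $I_j=\mathbb 1(\epsilon_j\ge q)$ is predictable. Let $(X_j)_{j\le s}$ be one of the sequences $I_j\ell_j^{IX}$, $-I_j\ell_j^{IX}$, or, if $w\le s$, $I_j\ell_j^{IW}$. Each satisfies $\mathbb E_jX_j^2\le I_j/\tilde p_j\le1/q$. Each also satisfies $\lambda X_j\le1$: the first by (i), the second by its sign, and the third because $\lambda/q=w/s$.

Since $e^y\le1+y+y^2$ for $y\le1$,

$$\mathbb E_je^{\lambda X_j}\le1+\lambda\mathbb E_jX_j+\frac{\lambda^2}q\le\exp\Big(\lambda\mathbb E_jX_j+\frac{\ln s}s\Big).$$

Iterating gives $\mathbb E\exp\big(\lambda\sum_{j\le s}(X_j-\mathbb E_jX_j)\big)\le s$. By Markov's inequality, except with probability $e^{-x}$,

$$\sum_{j\le s}(X_j-\mathbb E_jX_j)\le\frac{\ln s+x}\lambda=\Big(1+\frac x{\ln s}\Big)w.$$

Exclude the at most three failure events and suppose that all $I_j=1$. The claim for $L_s^{IW}$ follows from $\mathbb E_j\ell_j^{IW}=\mu_j$. For $L_s^{IX}$ it remains to bound the bias:

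$$0\le\mu_j-\mathbb E_j\ell_j^{IX}=\frac{\mu_j\gamma_j}{\tilde p_j+\gamma_j}\le\min\left\{\frac{\gamma_j}{\epsilon_j},\sqrt{\frac{\gamma_j}{\epsilon_j}}\right\}\le\sqrt{\frac{\ln s}{jq}}=\frac w{\sqrt{js}}.$$

The last inequality uses the first entry of the minimum when $\gamma_j=\sqrt{\epsilon_j\ln j/j}$, and the second when $\gamma_j=1/j$. Summing over $j\le s$ gives a total bias of at most $2w$. ∎

## B. Proof of Proposition 3.1

We start with two deterministic facts. Dropping the confidence terms in (2) and using $L_s^{IX}\le L_s^{IW}$ gives

$$s\hat\Delta_{s+1}(b)\le L_s(b)-\min_{b'}L_s(b')\qquad\text{for both }L=L^{IX}\text{ and }L=L^{IW}.\tag{5}$$

Since $\ell_j^{IX}(b)\le1/\gamma_j(b)\le j$, we also have

$$0\le L_s^{IX}(b)\le s^2\qquad\text{and}\qquad\hat\Delta_{s+1}(b)\le s.\tag{6}$$

Fix a suboptimal arm $a$ and $t\ge t_{\min}(a)$. By (4) and $\bar\epsilon_t\le1/(2K)$, we have $t\ge2\cdot10^5K\ln t\ge10^5$. For every arm $b$ and $6\le s\le t$, define the deterministic quantities

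$$r_s=\sqrt{\frac{s\ln s}{\bar\epsilon_t}},\qquad w_s(b)=\frac{s\Delta(b)}{16}+r_s,\qquad q_s(b)=\frac{s\ln s}{w_s(b)^2}.$$

Because $q_s(b)^{-1/2}=\frac{\Delta(b)}{16}\sqrt{s/\ln s}+\bar\epsilon_t^{-1/2}$, the number $q_s(b)$ is nonincreasing in $s$ and at most $\bar\epsilon_t$.

Apply Lemma A.1 to each pair $(b,s)$ with $w=w_s(b)$ and $x=\ln(st^2)$. The failure events have total probability at most

$$\sum_{s=6}^t\frac{3K}{st^2}\le\frac{3K\ln t}{t^2}\le\frac1{2(t+1)}.$$

We work outside these events. The rest of the proof is deterministic.

### B.1. Upper Bound on the Gap Estimate

We show by induction on $s=6,\dots,t$ that

$$\epsilon_j(b)\ge q_s(b)\qquad\text{for all arms }b\text{ and all }j\le s.\tag{7}$$

For $j\le6$, (6) gives $\hat\Delta_j(b)\le5$, and $\xi_1(b)=\infty$. Thus $\xi_j(b)>1$ and $\epsilon_j(b)=\bar\epsilon_j\ge\bar\epsilon_t\ge q_6(b)$, which is the base case.

Suppose that (7) holds for some $s<t$. Then, with $c=16$,

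$$|L_s^{IX}(b)-M_s(b)|\le c\,w_s(b)\qquad\text{for all arms }b.\tag{8}$$

Indeed, if $s^6\ge t$, Lemma A.1 gives (8) with the constant $4+2\ln t/\ln s\le16$. If $s^6<t$, then $1/\bar\epsilon_t\ge\sqrt t\ge s^3$, so $r_s\ge s^2$ and (8) follows from (6).

For any $c\le16$, (8) implies that every arm $b'$ satisfies

$$L_s^{IX}(b')\ge M_s(a^*)+s\Delta(b')-c\,w_s(b')\ge M_s(a^*)-c\,r_s.$$

Together with (5) and the upper bound in (8), this gives

$$s\hat\Delta_{s+1}(b)\le s\Delta(b)+c\,w_s(b)+c\,r_s.\tag{9}$$

For $c=16$ the right-hand side equals $32w_s(b)$. Therefore

$$\xi_{s+1}(b)\ge\frac{1200\,s^2\ln(s+1)}{1024\,(s+1)\,w_s(b)^2}\ge\frac{1200}{1024}\cdot\frac67\,q_s(b)\ge q_s(b).$$

Also $\bar\epsilon_{s+1}\ge\bar\epsilon_t\ge q_s(b)$. Hence $\epsilon_j(b)\ge q_s(b)\ge q_{s+1}(b)$ for all $j\le s+1$, which completes the induction.

At $s=t$, Lemma A.1 now gives (8), and hence (9), with $c=6$. Condition (4) gives $r_t\le t\Delta(a)/300$, so

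$$t\hat\Delta_{t+1}(a)\le\tfrac{11}8t\Delta(a)+12r_t<\tfrac32t\Delta(a).$$

### B.2. Lower Bound on the Gap Estimate

We have $w_t(a^*)=r_t$ and $\ln t\le r_t\le t$. Since $t\ge10^5$, we also have $h_t\le1.2\ln t$. By (7) and Lemma A.1 at $s=t$,

$$L_t^{IX}(a)\ge M_t(a)-6w_t(a),\qquad\frac{h_t}{\gamma_t(a)}\le1.2\,w_t(a),\qquad L_t^{IW}(a^*)\le M_t(a^*)+4r_t.$$

Moreover, (7) gives $\nu_t(a^*)\le t/q_t(a^*)=r_t^2/\ln t$, so

$$\sqrt{2\nu_t(a^*)h_t}+\frac{h_t}3\le\big(\sqrt{2.4}+0.4\big)r_t\le2r_t.$$

Bounding the minimum in (2) by its value at $a^*$, we obtain

$$t\hat\Delta_{t+1}(a)\ge t\Delta(a)-7.2\,w_t(a)-6r_t=0.55\,t\Delta(a)-13.2\,r_t>\tfrac12t\Delta(a),$$

again because $r_t\le t\Delta(a)/300$. ∎

## C. Proof of Theorem 4.1

Let $a$ be suboptimal and $s\ge t_{\min}(a)$. By (5) with $L=L^{IW}$,

$$\tilde p_{s+1}(a)\le\xi_{s+1}(a)+p_{s+1}(a)\le\xi_{s+1}(a)+e^{-\eta_{s+1}s\hat\Delta_{s+1}(a)}.$$

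By Proposition 3.1, $\hat\Delta_{s+1}(a)\ge\Delta(a)/2$ except with probability $1/(2(s+1))$. When this holds, $\eta_{s+1}\ge\bar\epsilon_s/2$ and (4) give

$$\eta_{s+1}s\hat\Delta_{s+1}(a)\ge\tfrac14\bar\epsilon_ss\Delta(a)\ge\ln(s+1).$$

Consequently,

$$\mathbb P(A_{s+1}=a)\le\frac{4800\ln(s+1)}{(s+1)\Delta(a)^2}+\frac2{s+1}.\tag{10}$$

Let $T=\max_{a:\Delta(a)>0}t_{\min}(a)$. In (1), bound the first $\min\{t,T\}$ rounds by Theorem 4.2 and any later rounds by (10):

$$R(t)\le4\sqrt{KT\ln K}+\sum_{a:\Delta(a)>0}\left(\frac{4800\ln^2t}{\Delta(a)}+2\Delta(a)\ln t\right).$$

The inequality in (4) holds at time $s\ge2$ for all suboptimal arms whenever

$$\frac s{\ln s}\ge\frac{2\cdot10^5K}{\Delta_{\min}^2}\qquad\text{and}\qquad\frac s{\ln^2s}\ge\frac{4\cdot10^{10}K}{\Delta_{\min}^4\ln K}.$$

Hence $T=O\big(K\ln^2(K/\Delta_{\min})/(\Delta_{\min}^4\ln K)\big)$, and

$$4\sqrt{KT\ln K}=O\left(\frac{K\ln(K/\Delta_{\min})}{\Delta_{\min}^2}\right).$$

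The last assertion of the theorem follows from $\ln(K/\Delta_{\min})\le(1+\ln K)/\Delta_{\min}$. ∎

## D. Why the Printed Parameter Must Be Corrected

Suppose that $\gamma_t(a)=\epsilon_t(a)\hat\Delta_t(a)/\sqrt{1200}$. If $\hat\Delta_t(a)=0$, then $\gamma_t(a)=0$ and (2) divides by zero. Reading $h_t/0$ as $+\infty$ gives $\hat\Delta_{t+1}(a)=0$, so an estimate that reaches zero stays there.

A different initialization does not help. If $\gamma_1(a)>0$, then $L_1^{IX}(a)\le1/\gamma_1(a)<h_1/\gamma_1(a)$, and again $\hat\Delta_2(a)=0$.

Thus $\hat\Delta_t(a)=0$ and $\epsilon_t(a)=\bar\epsilon_t$ for all arms and all $t\ge2$. By (1), every fixed instance with a suboptimal arm has

$$R(t)\ge\Delta_{\min}\sum_{s=2}^t\bar\epsilon_s=\Omega(\sqrt t),$$

which rules out a polylogarithmic bound.
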